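# The approximability of critical node detection on trees with unit weights

Claude

*Autonomous unpublished manuscript*

**Abstract**
Given a tree with $n$ nodes, a nonnegative cost for each pair of nodes, and an integer $W$, the critical node detection problem with unit weights asks for at most $W$ nodes whose removal minimizes the cost of the pairs that stay connected. We give a polynomial-time algorithm that respects the limit $W$ and has approximation ratio $n^{O(1/\log\log n)}$. Unless NP $\subseteq$ SUBEXP, the exponent is optimal up to a constant factor, and unless P = NP no constant ratio is possible. Both lower bounds hold for 0/1 costs on trees of maximum degree three. We also obtain a trade-off between running time, violation of the limit, and ratio, which is tight in the same sense unless NP $\subseteq$ SUBEXP.

**Keywords** Critical node detection · Pairwise connectivity · Multicut in trees · Approximation algorithms · Hardness of approximation

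**Mathematics Subject Classification** 90C27 · 90C35 · 90C39 · 68W25

## 1 Introduction

In the Critical Node Detection Problem (CNDP), a network has to be fragmented by removing nodes whose total weight does not exceed a given limit. Following Arulselvan et al. (2009), fragmentation is usually measured by the number, or the total cost, of the pairs of nodes that remain connected. Applications and other measures are surveyed in Lalou et al. (2018).

On general graphs, recognizing the instances of optimal value zero is as hard as Vertex Cover, so no approximation ratio is achievable unless P = NP. Algorithms with guarantees have therefore been sought mainly on trees and tree-like graphs. The case of unit connection costs is well understood. It is polynomial on trees (Di Summa et al. 2011) and on graphs of bounded treewidth (Addis et al. 2013). With unit weights, it also has an approximation scheme that is fixed-parameter tractable in the treewidth (Knop et al. 2025).

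Much less is known for arbitrary connection costs. Di Summa et al. (2011) showed that the problem is NP-hard on trees with unit weights and 0/1 costs, and gave an exact algorithm for unit weights that takes time roughly $1.62^n$. Di Summa and Faruk (2023), looking for the weakest assumptions that make 0/1 costs tractable, solved the problem in time $n^{O(\ell)}$ on trees with $\ell$ leaves. Here we determine what can be guaranteed for unit weights with no assumption on either the tree or the costs. Subtrees with few leaves turn out to govern the general case as well.

### 1.1 The problem that we study

For a set $S$ of nodes of a graph $G$, let $c(G-S)$ be the sum of the costs of the pairs that lie in a common component of $G-S$.

**Problem 1** (Unit CNDP) The input is a tree $G=(V,E)$ with $n$ nodes, a rational cost $c_{uv}\ge0$ for each unordered pair of distinct nodes, and an integer $W$ with $1\le W<n$. The task is to minimize $c(G-S)$ over the sets $S\subseteq V$ with $|S|\le W$.

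We denote the optimal value by OPT. All algorithms are deterministic, and logarithms are binary unless a base is shown.

The restriction to unit node weights cannot simply be dropped. When edges are removed, deciding whether the optimal value is zero is the NP-complete multicut problem in trees (Garg et al. 1997; Di Summa and Faruk 2023, Observation 1). This excludes every ratio for the edge version and for the version with separate node and edge limits. After subdividing the edges, it does the same for the node version with general weights. The remaining variant in Di Summa and Faruk (2023) has a joint limit on nodes and edges. With unit weights it is equivalent to Problem 1, because a removed edge can be traded for one of its endpoints, so our results apply to it too.

For Problem 1, the instances of value zero can be solved in polynomial time (Călinescu et al. 2003). A ratio of $O(n^2)$ follows by finding the smallest threshold such that all pairs of larger cost can be separated. We are aware of no better ratio, and of no result excluding a constant one.

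Two related lines of work deserve mention. Algorithms for partial multicut in trees (Golovin et al. 2006; Levin and Segev 2006; Mestre 2008) approximate the weight of the removed elements, and give no guarantee for a fixed limit. Also, with 0/1 costs, Problem 1 amounts to deleting the fewest nodes from an intersection graph of paths in a tree so that its stability number becomes at most $W$. This deletion problem is polynomial on interval graphs (Hoang et al. 2021) and NP-hard on chordal graphs (see Lucke and Mann 2022).

### 1.2 Our results

SUBEXP is the class of problems that, for every $\varepsilon>0$, can be solved in time $2^{O(m^\varepsilon)}$ on inputs of length $m$. The assumption NP $\not\subseteq$ SUBEXP is implied by the Exponential Time Hypothesis of Impagliazzo and Paturi (2001).

**Theorem 1** *Unit CNDP has a polynomial-time approximation algorithm with ratio $n^{O(1/\log\log n)}$. Unless NP $\subseteq$ SUBEXP, there is $\eta>0$ such that no polynomial-time algorithm has ratio $n^{\eta/\log\log n}$, even for 0/1 costs on trees of maximum degree three.*

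If one only assumes P $\ne$ NP, no constant ratio is possible, even when $W+W^{1-\varepsilon}$ nodes may be removed for a fixed $\varepsilon>0$ (Proposition 2). Theorem 1 is a special case of the next two results.

**Theorem 2** *Given an instance of Unit CNDP and integers $\ell\ge2$ and $\Delta\ge1$, one can find a set $S$ with*
$$|S|<\Big(1+\frac1\Delta\Big)W,\qquad c(G-S)\le 74\,\Delta^{3/\log\ell}\,\mathrm{OPT}$$
*in time $\ell^{O(\ell)}$ times a polynomial in the input size. In particular, $|S|\le W$ when $\Delta=W$.*

**Theorem 3** *Unless NP $\subseteq$ SUBEXP, there is $\eta>0$ with the following property. Let $t(n)$ and $\Delta(n)$ be integer functions computable in time $n^{O(1)}$, where $t$ is nondecreasing and, for all large $n$,*
$$t(n)\ge\log n,\qquad t(2n)\le2t(n),\qquad t(n)^{1/\eta}\le\Delta(n)\le n.$$
*Then no algorithm for Unit CNDP with running time $2^{O(t(n))}$ always finds a set $S$ with*
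$$|S|\le\Big(1+\frac1{\Delta(n)}\Big)W,\qquad c(G-S)\le\Delta(n)^{\eta/\log t(n)}\,\mathrm{OPT},$$
*even for 0/1 costs on trees of maximum degree three.*

With $\ell=\lceil\sqrt t\,\rceil$, Theorem 2 gives ratio $74\Delta^{6/\log t}$ in time $2^{O(t)}$ times a polynomial. Under the hypotheses of Theorem 3, the best ratio is therefore $\Delta^{\Theta(1/\log t)}$. Theorem 2 also gives a constant ratio in two regimes. One is time $2^{O(n^\varepsilon)}$ times a polynomial with no violation of the limit, for any fixed $\varepsilon>0$. The other is polynomial time with $W+W/(\log n)^q$ removed nodes, for any fixed $q$.

The lower bounds (Sect. 2) come from a tree whose optimal value is exactly a prescribed power of the vertex cover number of a given graph.

The algorithm divides the tree into layers made of subtrees with at most $\ell$ leaves, and loses a factor of 6 per layer (Sects. 3 and 4). The difficulty is to separate pairs lying in different layers without removing any extra node. We do this by following a known solution and an optimal one down the tree. At the first node where they distribute their removals differently, one removal can be saved in a subtree and spent on that node. The choice of where to cut then becomes a covering problem with no cardinality constraint.

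Several ingredients are borrowed. Dynamic programming over the boundary of the component of the root comes from Di Summa and Faruk (2023). Amplifying a gap by composing an instance with itself is a classical method; see, e.g., Karger et al. (1997). The layers are a variant of the heavy path decomposition (Sleator and Tarjan 1983). The linear program in Lemma 2 is of the kind used for vertex cover with penalties (Hochbaum 2002), and its threshold rounding is standard, as is the scaling of costs (Ibarra and Kim 1975).

## 2 Hardness of approximation

Let $\tau(Q)$ be the minimum size of a vertex cover of a graph $Q$. We use the following known consequence of the PCP theorem (Alimonti and Kann 2000; Chlebík and Chlebíková 2006). There is a rational $\gamma_0>1$ such that, given a graph $Q_0$ of maximum degree three and an integer $k_0$, it is NP-hard to distinguish $\tau(Q_0)\le k_0$ from $\tau(Q_0)>\gamma_0k_0$.

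**Lemma 1** *There is a rational $\gamma>1$ such that, given a graph $Q$, a partition of its nodes into three stable sets, and an integer $k$, it is NP-hard to distinguish $\tau(Q)\le k$ from $\tau(Q)>\gamma k$.*

**Proof** Let $Q_0$ have $m$ edges. We may assume $m\le3k_0$, as otherwise $\tau(Q_0)>k_0$. Obtain $Q$ by subdividing every edge twice. The original nodes form one stable set, and we put the two new nodes of each edge in the second and third sets, respectively. Subdividing an edge twice raises the vertex cover number by exactly one, so $\tau(Q)=\tau(Q_0)+m$. Set $k=k_0+m$. Since $k\le4k_0$, the statement holds with $\gamma=1+(\gamma_0-1)/4$. □

### 2.1 Powers of the vertex cover number

Let $Q$ have node set $\{1,\dots,N\}$, partitioned into stable sets $I_1,I_2,I_3$. By adding isolated nodes, we may assume that these sets are nonempty and that $N\ge5$. Fix integers $h\ge1$ and $M\ge N^h$.

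A *word* is a sequence of at most $h$ nodes of $Q$. The empty word is $\emptyset$, and $\sigma i$ is the word $\sigma$ followed by $i$. We build a tree as follows:

- For each word $\sigma$, create a path $P_\sigma$ with $M$ nodes, and call one of its ends $a_\sigma$. Add nodes $z_\sigma,y_\sigma,b_\sigma$ and edges $z_\sigma a_\sigma$, $a_\sigma y_\sigma$, $y_\sigma b_\sigma$.
- For each word $\sigma$ with $|\sigma|<h$ and each $p\in\{1,2,3\}$, join the nodes $z_{\sigma i}$, $i\in I_p$, into a path. Make one end of this path adjacent to $y_\sigma$ if $p=1$, and to $b_\sigma$ otherwise.

The maximum degree is three. If $ij$ is an edge of $Q$, then $i$ and $j$ lie in different stable sets, so the path from $a_{\sigma i}$ to $a_{\sigma j}$ contains $b_\sigma$.

The following pairs have cost 1, and all others have cost 0:

(a) $\{x,b_\sigma\}$, for each word $\sigma$ and $x\in P_\sigma$;

(b) $\{x,z_\emptyset\}$, for $x\in P_\emptyset$;

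(c) $\{x,x'\}$, for $x\in P_{\sigma i}$ and $x'\in P_{\sigma j}$, where $|\sigma|<h$ and $ij$ is an edge of $Q$;

(d) $\{y_\sigma,b_\sigma\}$, for $|\sigma|=h$.

The limit $W$ is the number of words, so $W\le2N^h$. We call this instance $\mathcal I(Q,h,M)$. It has $W(M+3)$ nodes, which is less than $N^{3h}$ when $M=N^h$.

**Proposition 1** *The optimal value of $\mathcal I(Q,h,M)$ is $\tau(Q)^h$.*

**Proof** Let $J$ be a minimum vertex cover of $Q$. For each word $\sigma$, remove $a_\sigma$ if all letters of $\sigma$ are in $J$, and remove $b_\sigma$ otherwise. This separates the pairs (a) and (b). For a pair (c), either $b_\sigma$ is removed, or all letters of $\sigma$ are in $J$ and one of $a_{\sigma i},a_{\sigma j}$ is removed. Exactly $|J|^h$ pairs (d) stay connected.

Conversely, suppose that $|S|\le W$ and $c(G-S)<\tau(Q)^h$. In particular $c(G-S)<M$. Because of the pairs (a), $S$ meets each of the $W$ disjoint sets $U_\sigma=P_\sigma\cup\{y_\sigma,b_\sigma\}$. Hence $S$ consists of exactly one node from each of them.

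Call $\sigma$ *active* if this node lies in $P_\sigma$. Because of the pairs (b), the empty word is active. Let $\sigma$ be active with $|\sigma|<h$, and let $ij$ be an edge of $Q$. The set $S$ contains neither $y_\sigma$ nor $b_\sigma$, and it contains no node $z_{\sigma'}$. If neither $\sigma i$ nor $\sigma j$ were active, $M^2$ pairs (c) would therefore stay connected. Thus $\{i:\sigma i\text{ is active}\}$ is a vertex cover of $Q$.

It follows that at least $\tau(Q)^h$ words of length $h$ are active. Each of them leaves a pair (d) connected, a contradiction. □

### 2.2 The lower bounds

**Proposition 2** *Fix $\alpha\ge1$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm for Unit CNDP always finds a set $S$ with $|S|\le W+W^{1-\varepsilon}$ and $c(G-S)\le\alpha\,\mathrm{OPT}$, even for 0/1 costs on trees of maximum degree three.*

**Proof** Take $Q$ and $k$ as in Lemma 1, and a constant $h$ with $\gamma^h\ge2\alpha$. Let $W_0$ be the number of words, and let $q=(2W_0)^{\lceil1/\varepsilon\rceil}$. Take $q$ copies of $\mathcal I(Q,h,qN^h)$ and join their nodes $z_\emptyset$ into a path. Pairs from different copies have cost 0, and the limit is $W=qW_0$. This instance has polynomial size, and satisfies $\mathrm{OPT}\le q\tau(Q)^h$ and $W^{1-\varepsilon}\le q/2$.

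Let $|S|\le W+q/2$. If $S$ misses a set $U_\sigma$ in some copy, its cost is at least $qN^h$. Otherwise every copy contains at least $W_0$ nodes of $S$, so at least $q/2$ copies contain exactly $W_0$, and Proposition 1 applies to these. In both cases $c(G-S)\ge q\tau(Q)^h/2$.

The output of the algorithm would thus have cost at most $\alpha qk^h$ if $\tau(Q)\le k$, and more than $\alpha qk^h$ if $\tau(Q)>\gamma k$. □

**Proof of Theorem 3** As NP $\not\subseteq$ SUBEXP, there is a rational $\varepsilon>0$ such that the problem in Lemma 1 cannot be solved in time $2^{O(N^\varepsilon)}$. Set
$$\eta=\min\{\varepsilon/6,\ (\varepsilon\log\gamma)/12\},$$
and suppose that an algorithm as in the statement exists.

Given $Q$ and $k$ with $N$ large, let $n$ be the largest power of two with $t(n)\le N^\varepsilon$. Write $t=t(n)$ and $\Delta=\Delta(n)$. Then
$$n\le2^{N^\varepsilon},\qquad t\ge t(2n)/2\ge N^{\varepsilon/2},\qquad \Delta\ge t^{1/\eta}\ge N^3.$$
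Let $h\ge1$ be the largest integer with $N^{3h}\le\Delta$, so that $\Delta<N^{6h}$. The instance $\mathcal I(Q,h,N^h)$ has fewer than $\Delta\le n$ nodes. Bring the number of nodes to $n$ by attaching a path to $z_\emptyset$, with cost 0 for all new pairs. The optimal value does not change.

Run the algorithm on this instance. Since $W<\Delta$, it removes at most $W$ nodes. Its ratio is at most
$$\Delta^{\eta/\log t}\le2^{12\eta h/\varepsilon}\le\gamma^h.$$
By Proposition 1, the cost of its output is at most $(\gamma k)^h$ if $\tau(Q)\le k$, and larger than $(\gamma k)^h$ if $\tau(Q)>\gamma k$. The total time is $2^{O(N^\varepsilon)}$, a contradiction. □

## 3 Layers with a bounded number of leaves

In this section $G$ is a rooted tree, $\ell\ge2$ is an integer, and the costs are nonnegative integers with sum $C$.

### 3.1 Layerings and tables

Let $G_a$ be the subtree formed by $a$ and its descendants. For $S\subseteq V$, write $S_a=S\cap V(G_a)$. Let $\mathrm{opt}_a(j)$ be the minimum of $c(G_a-S)$ over the sets $S$ of at most $j$ nodes. For $X\subseteq V$, let $c(X)$ be the total cost of the pairs contained in $X$.

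Let $e_S(v)$ be the total cost of the pairs that are connected in $G-S$ and have lowest common ancestor $v$, and let $e_S(X)=\sum_{v\in X}e_S(v)$. Then $c(G_a-S)=e_S(V(G_a))$. Moreover, $c(X)\le e_S(X)$ if $X$ is connected and disjoint from $S$.

A *crown* of $G_a$ is a connected set $X\subseteq V(G_a)$ containing $a$. Its *boundary* $\partial X$ is the set of nodes outside $X$ whose parent is in $X$. If $Z$ contains $\partial X$ and is disjoint from $X$, then
$$c(G_a-Z)=c(X)+\sum_{w\in\partial X}c(G_w-Z).\tag{1}$$

**Definition 1** An *$\ell$-layering of height $h$* assigns to each node $a$ a level $\mathrm{lev}(a)\in\{0,\dots,h\}$ so that:

- no node has a larger level than its parent;
- if $\mathrm{lev}(a)=0$, then $c(V(G_a))=0$;
- if $\mathrm{lev}(a)\ge1$, then the crown $H_a=\{v\in V(G_a):\mathrm{lev}(v)=\mathrm{lev}(a)\}$ has at most $\ell$ leaves, i.e., nodes with no child in $H_a$.

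Fix such a layering. A non-root node is *heavy* if it has the level of its parent, and *light* otherwise. The algorithm computes two tables:

- for each node $a$ and $0\le j\le n$, a set $F_a(j)\subseteq V(G_a)$ with exactly $\min\{j,|V(G_a)|\}$ nodes, and its cost $f_a(j)=c(G_a-F_a(j))$;
- for each node $a$ of positive level and $1\le j\le n$, a set $D_a(j)\subseteq V(G_a)$ that contains $a$ and has at most $j$ nodes, and its cost $g_a(j)=c(G_a-D_a(j))$.

We put $f_a(j)=\infty$ for $j<0$ and $g_a(j)=\infty$ for $j\le0$.

Children are processed before their parents. If $a$ has level 0, the sets $F_a(j)$ are arbitrary sets of the required size, and have cost zero. Otherwise $F_a(0)=\emptyset$, and we perform two steps for $j=1,\dots,n$.

1. Choose integers $j_x\ge0$, one for each child $x$ of $a$, that minimize $\sum_xf_x(j_x)$ subject to $\sum_xj_x\le j-1$. The usual knapsack recursion does this in polynomial time. Let $D_a(j)$ be the cheaper of $\{a\}\cup\bigcup_xF_x(j_x)$ and $\{a\}\cup F_a(j-1)$.
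2. Take the cheapest set among $D_a(j)$ and the *candidates* at $a$ that have at most $j$ nodes. Add arbitrary nodes of $G_a$ until it has the required size, and call the result $F_a(j)$.

The candidates are defined in Sects. 3.2 and 3.3. They depend only on the tables of the proper descendants of $a$.

Removing more nodes never increases the cost. Hence $f_a(j)$ is at most the cost of any candidate with at most $j$ nodes, also when $j=0$. For $j\ge1$ we have
$$f_a(j)\le g_a(j)\le f_a(j-1),\tag{2}$$
$$g_a(j)\le\sum_xf_x(j_x)\quad\text{whenever }\sum_xj_x\le j-1,\tag{3}$$
where $x$ ranges over the children of $a$. In particular, every $f_a$ is nonincreasing.

For $\rho\ge1$, call a node $a$ of positive level *$\rho$-ready* if $f_x(j)\le\rho\,\mathrm{opt}_x(j)$ for all $0\le j\le n$ and all descendants $x$ of $a$ with $\mathrm{lev}(x)<\mathrm{lev}(a)$. Our aim is to show that such a node satisfies $f_a(j)\le6\rho\,\mathrm{opt}_a(j)$.

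### 3.2 From plans to solutions

Let $a$ have positive level. A *plan* at $a$ is a pair $(K,m)$, where $K\subseteq H_a$ is a crown of $G_a$ and $m$ assigns an integer $m_u\in\{0,\dots,n\}$ to each $u\in\partial K$, with $m_u\ge1$ if $u$ is heavy. We write $\partial^+K$ and $\partial^-K$ for the sets of heavy and light nodes of $\partial K$, and put
$$U=\bigcup_{u\in\partial^-K}V(G_u).$$

A plan proposes to keep $K$, to remove $\partial^+K$, and to spend $m_u$ removals in each subtree $G_u$. It does not say how far the component of $a$ extends into $U$. The next lemma makes this choice.

**Lemma 2** *Given a plan $(K,m)$ at $a$, one can compute in polynomial time a set $Z\subseteq V(G_a)$ with $|Z|\le\sum_{u\in\partial K}m_u$ and the following property. If $a$ is $\rho$-ready, and $S$ is any set with $S\cap K=\emptyset$ and $|S_u|=m_u$ for all $u\in\partial^-K$, then*
$$c(G_a-Z)\le\sum_{u\in\partial^+K}g_u(m_u)+3\rho\,e_S(K\cup U).\tag{4}$$

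**Proof** Let $R=\bigcup_{u\in\partial^-K}F_u(m_u)$.

*Step 1: prices.* Define the price of a node $w\in U$ by
$$p_w=\begin{cases}0&\text{if }w\in R,\\ \min\{f_x(|R_x|-1):x\text{ is a child of }w\}&\text{otherwise,}\end{cases}$$
where an empty minimum is $\infty$. If $w\in R$, let $Z^w=R_w$. If $w\notin R$ and $p_w<\infty$, take a child $x$ attaining the minimum and let
$$Z^w=(R_w\setminus R_x)\cup F_x(|R_x|-1)\cup\{w\}.$$
In both cases,
$$w\in Z^w,\qquad|Z^w|\le|R_w|,\qquad c(G_w-Z^w)\le c(G_w-R)+p_w.$$

For a crown $X$ with $K\subseteq X\subseteq K\cup U$, we have $\partial X=\partial^+K\cup(\partial X\cap U)$. Put $p(X)=\sum_{w\in\partial X\cap U}p_w$. If $p(X)<\infty$, define
$$Z(X)=\bigcup_{u\in\partial^+K}D_u(m_u)\ \cup\bigcup_{w\in\partial X\cap U}Z^w.$$
The subtrees $G_w$ with $w\in\partial X$ are disjoint. Therefore $|Z(X)|\le\sum_{u\in\partial K}m_u$, and (1) gives
$$c(G_a-Z(X))\le\sum_{u\in\partial^+K}g_u(m_u)+\sum_{u\in\partial^-K}f_u(m_u)+c(X)+p(X).\tag{5}$$

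*Step 2: choosing the crown.* Let $\pi(w)$ be the parent of $w$. Take variables $y_v$ for $v\in K\cup U$. Require $y_v=1$ for $v\in K$, and $0\le y_w\le y_{\pi(w)}$ for $w\in U$, with $y_w=y_{\pi(w)}$ if $p_w=\infty$. Minimize
$$\sum_{\{u,v\}\subseteq K\cup U}c_{uv}\max\{0,y_u+y_v-1\}+2\sum_{w\in U:\,p_w<\infty}p_w\,(y_{\pi(w)}-y_w).$$
This can be written as a linear program, and the all-one vector is feasible. If $X'$ is a crown with $K\subseteq X'\subseteq K\cup U$ and $p(X')<\infty$, its incidence vector is feasible and has value $c(X')+2p(X')$.

Let $y$ be optimal. Choose $\theta$ uniformly in $(1/2,1]$ and let $X_\theta=\{v:y_v\ge\theta\}$. This is a crown containing $K$, and $p(X_\theta)<\infty$. A node $w\in U$ lies in $\partial X_\theta$ with probability at most $2(y_{\pi(w)}-y_w)$. A pair $\{u,v\}$ is contained in $X_\theta$ with probability
$$\max\{0,2\min\{y_u,y_v\}-1\}\le\max\{0,y_u+y_v-1\}.$$
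Hence the expectation of $c(X_\theta)+p(X_\theta)$ is at most the optimal value of the linear program. There are at most $n$ distinct sets $X_\theta$. Let $X$ be one that minimizes $c(X_\theta)+p(X_\theta)$, and output $Z=Z(X)$. For every crown $X'$ as above,
$$c(X)+p(X)\le c(X')+2p(X').\tag{6}$$

*Step 3: comparison with $S$.* Let $\rho$ and $S$ be as in the statement. For $u\in\partial^-K$ we have $m_u=|S_u|\le|V(G_u)|$, and so $|R_u|=|S_u|$.

Call $w\in U$ *exchangeable* if $w\in R$, or if $w$ has a child $x$ with $|S_x|<|R_x|$. In the latter case $f_x(|R_x|-1)\le\rho\,c(G_x-S)$, because $a$ is $\rho$-ready. Thus every exchangeable node satisfies
$$p_w\le\rho\,c(G_w-S).\tag{7}$$
Let $X'$ consist of $K$ and of those $w\in U$ such that neither $w$ nor any of its ancestors in $U$ is exchangeable. Then $X'$ is a crown, and every node of $\partial X'\cap U$ is exchangeable.

We claim that $X'\cap S=\emptyset$. Suppose that $w\in U$ is not exchangeable and $|S_w|=|R_w|$. Summing over its children gives
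$$|S_w|\ge\sum_x|S_x|\ge\sum_x|R_x|=|R_w|=|S_w|.$$
Equality holds throughout. Hence $w\notin S$, and $|S_x|=|R_x|$ for every child $x$. The claim follows by induction down the tree, starting from $\partial^-K$.

By the claim and (7),
$$c(X')+2p(X')\le e_S(X')+2\rho\sum_{w\in\partial X'\cap U}e_S(V(G_w))\le2\rho\,e_S(K\cup U).$$
Also, $\sum_{u\in\partial^-K}f_u(m_u)\le\rho\,e_S(U)$ because $a$ is $\rho$-ready. Together with (5) and (6), these bounds give (4). □

### 3.3 A short list of plans

There may be exponentially many plans, because $K$ may have many light children. Even the number of crowns $K$ can be of order $(n/\ell)^\ell$. We now select a much smaller family.

Let $\delta=1/(6\ell)$. Let $\Lambda$ consist of 0 and the powers $1,1+\delta,(1+\delta)^2,\dots$, up to the first one that is at least $C$. Then $|\Lambda|=O(\ell\log(C+2))$. For an integer $0\le z\le C$, let $\langle z\rangle$ be the smallest element of $\Lambda$ that is at least $z$, so that $z\le\langle z\rangle\le(1+\delta)z$. For a node $u$ and $\lambda\in\Lambda$, define
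$$\mu_u(\lambda)=\min\{j:f_u(j)\le\lambda\}.$$
This number is at most $|V(G_u)|$.

In the tree induced by $H_a$, delete the edges that join a node with two or more heavy children to those children. The remaining components are paths, which we call the *segments* of $H_a$. The one containing $a$ is the *first* segment. Since $H_a$ has at most $\ell$ leaves, it has fewer than $2\ell$ segments, and a downward path meets at most $\ell$ of them. For $v\in H_a$, every segment of $H_v$ is a subpath of a segment of $H_a$.

Let $(v_1,\dots,v_q)$ be a segment, listed from the top. An *option* for it has one of two forms, where $\lambda\in\Lambda$:

- $\mathrm{pass}(\lambda)$ puts $v_1,\dots,v_q$ in $K$, and sets $m_u=\mu_u(\lambda)$ for each of their light children $u$;
- $\mathrm{stop}(i,j,\lambda)$ puts $v_1,\dots,v_{i-1}$ in $K$, sets $m_u=\mu_u(\lambda)$ for each of their light children $u$, and makes $v_i$ a node of $\partial^+K$ with $m_{v_i}=j$.

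All pass options are *allowed*. For the first segment, all stop options with $2\le i\le q$ and $1\le j\le n$ are allowed. For any other segment, each triple $(\lambda,\alpha,\beta)\in\Lambda^3$ gives at most two allowed stop options. Writing $\kappa=\mu_{v_1}(\alpha)$, they are:

(A) $\mathrm{stop}(1,\kappa+1,\lambda)$;

(B) $\mathrm{stop}(i,j_i,\lambda)$ for the smallest $i$, if any, such that $g_{v_i}(j_i)\le\beta$, where
$$j_i=\kappa-\sum\{\mu_u(\lambda):u\text{ is a light child of one of }v_1,\dots,v_{i-1}\}.$$

An *allowed plan* is built from the top. Choose an allowed option for the first segment. Whenever a pass option is chosen, also choose allowed options for the segments that start at the heavy children of $v_q$.

The candidates at $a$ are the sets that Lemma 2 produces from the allowed plans. Their number is at most
$$(n^2+1)\,|\Lambda|\,\big(3|\Lambda|^3\big)^{2\ell}.\tag{8}$$
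This completes the description of the algorithm.

### 3.4 The loss in one layer

An option uses a single threshold $\lambda$ for many light children, whereas an optimal solution may distribute its removals quite differently. The next lemma cuts each segment, at small cost, into parts on which one threshold suffices.

**Lemma 3** *Let $r$ be $\rho$-ready and let $S\subseteq V(G_r)$. Some nodes of $\partial H_r$ can be marked so that:*

*(i) $\displaystyle\sum_{u\text{ marked}}f_u(|S_u|-1)\le2(1+\delta)\rho\,c(G_r-S)$;*

*(ii) if $P$ is a (possibly empty) subpath of a segment of $H_r$ and no node of $P$ has a marked child, then some $\lambda\in\Lambda$ satisfies $\mu_u(\lambda)=|S_u|$ for all light children $u$ of nodes of $P$.*

**Proof** We treat each segment separately. List the light children of its nodes as $u_1,u_2,\dots$, so that their parents appear in order from the top. Put
$$\alpha_i=\langle f_{u_i}(|S_{u_i}|)\rangle,\qquad\beta_i=f_{u_i}(|S_{u_i}|-1).$$
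For every index $p$, consider the indices $i$ with $\beta_i\le\alpha_p$. Mark $u_i$ for the smallest such $i\ge p$ and for the largest such $i\le p$, whenever these exist.

The sum of $\beta_i$ over the marked nodes is at most $2\sum_p\alpha_p$, and $\alpha_p\le(1+\delta)\rho\,c(G_{u_p}-S)$. The subtrees rooted at $\partial H_r$ are disjoint, so summing over the segments gives (i).

In (ii), the light children of the nodes of $P$ correspond to an interval $J$ of indices, none of them marked. If $J$ is empty, any $\lambda$ will do. Otherwise let $p\in J$ maximize $\alpha_p$, and set $\lambda=\alpha_p$. If some $i\in J$ had $\beta_i\le\lambda$, an index between $p$ and $i$ (inclusive) would have been marked. Hence, for all $i\in J$,
$$f_{u_i}(|S_{u_i}|)\le\lambda<f_{u_i}(|S_{u_i}|-1).$$
As $f_{u_i}$ is nonincreasing, $\mu_{u_i}(\lambda)=|S_{u_i}|$. □

**Lemma 4** *If $r$ is $\rho$-ready, then $f_r(j)\le6\rho\,\mathrm{opt}_r(j)$ for all $0\le j\le n$.*

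**Proof** Let $S\subseteq V(G_r)$ attain $\mathrm{opt}_r(j)$, and mark nodes as in Lemma 3. By part (i), $|S_u|\ge1$ for every marked node $u$. We take one removal away from each marked subtree and spend it on the parent of its root.

Formally, let $B$ consist of $S\cap H_r$ and the parents of the marked nodes. For $u\in\partial H_r$, let $k_u=|S_u|-1$ if $u$ is marked, and $k_u=|S_u|$ otherwise. For $a\in H_r$, let $k_a$ be the sum of $k_x$ over the children $x$ of $a$, plus 1 if $a\in B$. Every node of $B\setminus S$ has a marked child, so induction gives $0\le k_a\le|S_a|$.

For $a\in H_r$, define
$$\Phi(a)=3\rho\,c(G_a-S)+\sum_{u\in V(G_a),\ u\text{ marked}}f_u(k_u).$$
Let $d(a)$ be the largest number of segments of $H_a$, other than the first, that a downward path from $a$ can meet. For $v\in H_a$ we have $\Phi(v)\le\Phi(a)$ and $d(v)\le d(a)$. If $v$ is outside the first segment of $H_a$, then $d(v)\le d(a)-1$. Note that every node of $H_r$ is $\rho$-ready.

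We prove, by induction from the bottom of $H_r$, that
$$f_a(k_a)\le(1+\delta)^{d(a)}\Phi(a)\quad\text{for }a\in H_r,\tag{9}$$
$$g_a(k_a)\le(1+\delta)^{d(a)}\Phi(a)\quad\text{for }a\in B.\tag{10}$$

*Case 1: $a\in B$.* By (3), $g_a(k_a)\le\sum_xf_x(k_x)$, where $x$ ranges over the children of $a$. The term of a heavy child is bounded by (9). The term of an unmarked light child is at most $\rho\,c(G_x-S)$. The term of a marked child appears in $\Phi(a)$. Adding these bounds gives (10), and (9) follows from (2).

*Case 2: $a\notin B$.* We construct an allowed plan $(K,m)$ at $a$ such that:

(P1) $K\cap B=\emptyset$, and $m_u=k_u=|S_u|$ for all $u\in\partial^-K$;

(P2) $m_u\le k_u$ and $g_u(m_u)\le(1+\delta)^{d(a)}\Phi(u)$ for all $u\in\partial^+K$.

Suppose that an option must be chosen for a segment $(v_1,\dots,v_q)$ of $H_a$. Let $s$ be the smallest index with $v_s\in B$, or $s=q+1$ if there is none. The nodes $v_1,\dots,v_{s-1}$ have no marked child. Lemma 3(ii) therefore gives $\lambda\in\Lambda$ with $\mu_u(\lambda)=|S_u|=k_u$ for all their light children $u$. We use this $\lambda$ and put only nodes among $v_1,\dots,v_{s-1}$ in $K$. This guarantees (P1).

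If $s=q+1$, choose $\mathrm{pass}(\lambda)$. If $s\le q$ and the segment is the first one, then $s\ge2$ and $k_{v_s}\ge1$. Choose $\mathrm{stop}(s,k_{v_s},\lambda)$. Then (P2) holds for $v_s$ by (10).

Now suppose that $s\le q$ and the segment is not the first one. Set
$$\alpha=\langle f_{v_1}(k_{v_1})\rangle,\qquad\beta=\langle g_{v_s}(k_{v_s})\rangle,\qquad\kappa=\mu_{v_1}(\alpha).$$
Then $\kappa\le k_{v_1}$, and there are two possibilities.

If $\kappa<k_{v_1}$, choose option (A). We have $\kappa+1\le k_{v_1}$, and (2) and (9) give
$$g_{v_1}(\kappa+1)\le f_{v_1}(\kappa)\le\alpha\le(1+\delta)^{d(v_1)+1}\Phi(v_1)\le(1+\delta)^{d(a)}\Phi(v_1).$$
So (P2) holds for $v_1$.

If $\kappa=k_{v_1}$, consider the numbers $j_i$ in option (B). For $i<s$, the node $v_i$ is not in $B$, its only heavy child is $v_{i+1}$, and its light children satisfy $\mu_u(\lambda)=k_u$. Hence $j_i=k_{v_i}$ for all $i\le s$. In particular $g_{v_s}(j_s)\le\beta$, so option (B) exists and stops at some $i\le s$. Choose it. By (10),
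$$g_{v_i}(j_i)\le\beta\le(1+\delta)^{d(v_s)+1}\Phi(v_s)\le(1+\delta)^{d(a)}\Phi(v_i).$$
So (P2) holds for $v_i$.

The plan is now complete. Since $K\cap B=\emptyset$, we have
$$\sum_{u\in\partial K}m_u\le\sum_{u\in\partial K}k_u=k_a,$$
so its candidate has at most $k_a$ nodes. By (P1), Lemma 2 applies with the set $S$. Together with (P2), it gives
$$f_a(k_a)\le(1+\delta)^{d(a)}\sum_{u\in\partial^+K}\Phi(u)+3\rho\,e_S(K\cup U)\le(1+\delta)^{d(a)}\Phi(a).$$
The last step holds because $K\cup U$ and the sets $V(G_u)$, $u\in\partial^+K$, partition $V(G_a)$. This completes the induction.

Finally, $k_r\le j$ and $d(r)\le\ell-1$, and Lemma 3(i) gives $\Phi(r)\le5(1+\delta)\rho\,c(G_r-S)$. Therefore
$$f_r(j)\le f_r(k_r)\le5(1+\delta)^\ell\rho\,\mathrm{opt}_r(j)\le5e^{1/6}\rho\,\mathrm{opt}_r(j)\le6\rho\,\mathrm{opt}_r(j).\qquad\square$$

**Proposition 3** *Let $G$ have nonnegative integer costs with sum $C$, and let an $\ell$-layering of height $h$ be given. In time $(\ell\log(C+2))^{O(\ell)}n^{O(1)}$ one can find, for every $0\le j\le n$, a set of at most $j$ nodes whose cost is at most $6^h$ times the optimum for the limit $j$.*

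**Proof** We have $f_a(j)\le6^{\mathrm{lev}(a)}\mathrm{opt}_a(j)$ for every node $a$. This is trivial at level 0, and follows from Lemma 4 by induction on the level. We return the sets $F_a(j)$ of the root. The time bound follows from (8) and Lemma 2. □

## 4 General trees

It remains to find a layering of small height and to reduce the size of the costs.

**Proof of Theorem 2** If $\Delta>W$, we replace $\Delta$ by $W$. This improves the ratio and yields $|S|\le W$. So assume $\Delta\le W$.

*Step 1: discarding pairs.* Let $[u,v]$ be the node set of the path between $u$ and $v$. For $\xi\in\mathbb R^V$, call $\xi(X)=\sum_{v\in X}\xi_v$ the *mass* of $X$. By linear programming, find an optimal solution $\xi$ of
$$\min\Big\{\sum_{\{u,v\}}c_{uv}\max\{0,1-\xi([u,v])\}:\ \xi\ge0,\ \xi(V)\le W\Big\}.$$
The optimal value is at most OPT. Hence the pairs with $\xi([u,v])<1/2$ have total cost at most $2\,\mathrm{OPT}$. Let $c'$ be obtained from $c$ by setting the costs of these pairs to zero.

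*Step 2: using the extra nodes.* Root $G$ anywhere and let $A=\emptyset$. While the remaining tree has mass greater than $\Delta$, choose a deepest node whose remaining subtree has mass greater than $\Delta$, add this node to $A$, and detach that subtree. At the end $|A|<W/\Delta$, and every component of the forest $G'=G-A$ has mass at most $\Delta$.

Let $\mathrm{OPT}'$ be the minimum of $c'(G'-S')$ over the sets $S'$ with $|S'|\le W$. Clearly $\mathrm{OPT}'\le\mathrm{OPT}$.

*Step 3: the layering.* In each component $T$ of $G'$, rooted at its highest node, define
$$\mathrm{lev}(a)=\begin{cases}0&\text{if }\xi(V(T_a))<1/2,\\ 1+\lfloor\log_\ell(2\xi(V(T_a)))\rfloor&\text{otherwise.}\end{cases}$$
Levels do not increase down the tree. If $\mathrm{lev}(a)=0$, then $c'$ vanishes on the pairs in $T_a$. If $\mathrm{lev}(a)=i\ge1$, then $T_a$ has mass less than $\ell^i/2$, while the leaves of $H_a$ are the roots of disjoint subtrees of mass at least $\ell^{i-1}/2$. So $H_a$ has fewer than $\ell$ leaves.

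This is an $\ell$-layering for the costs $c'$, of height $h=1+\lfloor\log_\ell(2\Delta)\rfloor$, and
$$6^h\le6\,(2\Delta)^{\log6/\log\ell}\le36\,\Delta^{3/\log\ell}.\tag{11}$$

*Step 4: scaling.* If $c'$ is identically zero, let $S'=\emptyset$. Otherwise, for each positive value $c^*$ taken by $c'$, define the integer costs
$$\hat c_{uv}=\min\{\lceil n^2c'_{uv}/c^*\rceil,\ 6^hn^4\}.$$
They vanish on the same pairs as $c'$, so the layerings remain valid. Apply Proposition 3 to every component of $G'$, and distribute the limit $W$ among the components by the knapsack recursion. This gives a set of at most $W$ nodes whose $\hat c$-cost is within a factor $6^h$ of the optimum on $G'$. Among the sets obtained for all values of $c^*$, let $S'$ be one of least $c'$-cost.

We claim that $c'(G'-S')\le2\cdot6^h\,\mathrm{OPT}'$. If $\mathrm{OPT}'=0$, every set obtained has cost zero. Otherwise, fix a solution attaining $\mathrm{OPT}'$, and let $c^*$ be the largest $c'$-cost of a pair that it leaves connected. The $\hat c$-cost of this solution is less than $n^4$. It is also at most
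$$n^2\,\mathrm{OPT}'/c^*+n^2\le2n^2\,\mathrm{OPT}'/c^*.$$
The set obtained for this $c^*$ therefore has $\hat c$-cost less than $6^hn^4$. Hence every pair that it leaves connected satisfies $c'_{uv}\le c^*\hat c_{uv}/n^2$, and its $c'$-cost is at most $2\cdot6^h\,\mathrm{OPT}'$. This proves the claim.

Return $S=A\cup S'$. Then $|S|<W+W/\Delta$, and by (11),
$$c(G-S)\le2\,\mathrm{OPT}+2\cdot6^h\,\mathrm{OPT}'\le74\,\Delta^{3/\log\ell}\,\mathrm{OPT}.$$

By (11) and $\Delta<n$, the costs $\hat c$ have sum $n^{O(1)}$. The running time is thus $(\ell\log n)^{O(\ell)}$ times a polynomial in the input size. If $\log n\le\ell^2$, then $(\log n)^\ell\le\ell^{2\ell}$. Otherwise $(\log n)^\ell\le2^{\sqrt{\log n}\,\log\log n}=O(n)$. The stated time bound follows. □

**Proof of Theorem 1** Apply Theorem 2 with $\Delta=W$ and $\ell=\max\{2,\lceil\sqrt{\log n}\,\rceil\}$. The running time is polynomial, at most $W$ nodes are removed, and for $n\ge4$ the ratio is at most
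$$74\,W^{6/\log\log n}\le n^{O(1/\log\log n)}.$$
For the lower bound, apply Theorem 3 with $t(n)=\lceil\log n\rceil$ and $\Delta(n)=n$. Since $\log t(n)\le2\log\log n$ for large $n$, half the constant of Theorem 3 serves as $\eta$. □

## 5 Concluding remarks

Both of our bounds are exponential in the number of layers, but with different bases: the algorithm loses a factor of 6 per layer, whereas the reduction gains only the small factor $\gamma$ per letter. Closing this gap would be a first step towards the exact constant in the exponent of Theorem 1. That constant appears to depend on how well Vertex Cover can be approximated in subexponential time.

Our algorithm solves one linear program for every allowed plan, and its running time is a polynomial of high degree. We do not know whether a comparable ratio can be obtained by rounding a single natural relaxation. Such a relaxation could also be useful in the integer programming methods by which critical nodes are computed in practice.

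## References

Addis B, Di Summa M, Grosso A (2013) Identifying critical nodes in undirected graphs: Complexity results and polynomial algorithms for the case of bounded treewidth. Discrete Appl Math 161(16):2349–2360

Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. Theor Comput Sci 237(1–2):123–134

Arulselvan A, Commander C, Elefteriadou L, Pardalos P (2009) Detecting critical nodes in sparse graphs. Comput Oper Res 36(7):2193–2200

Călinescu G, Fernandes C, Reed B (2003) Multicuts in unweighted graphs and digraphs with bounded degree and bounded tree-width. J Algorithms 48(2):333–359

Chlebík M, Chlebíková J (2006) Complexity of approximating bounded variants of optimization problems. Theor Comput Sci 354(3):320–338

Di Summa M, Faruk SMO (2023) Critical node/edge detection problems on trees. 4OR 21:439–455

Di Summa M, Grosso A, Locatelli M (2011) Complexity of the critical node problem over trees. Comput Oper Res 38(12):1766–1774

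Garg N, Vazirani V, Yannakakis M (1997) Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica 18(1):3–20

Golovin D, Nagarajan V, Singh M (2006) Approximating the $k$-multicut problem. In: Proceedings of SODA 2006

Hoang HP, Lendl S, Wulf L (2021) Assistance and interdiction problems on interval graphs. arXiv:2107.14550

Hochbaum D (2002) Solving integer programs over monotone inequalities in three variables: A framework for half integrality and good approximations. Eur J Oper Res 140(2):291–321

Ibarra O, Kim C (1975) Fast approximation algorithms for the knapsack and sum of subset problems. J ACM 22(4):463–468

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. J Comput Syst Sci 62(2):367–375

Karger D, Motwani R, Ramkumar G (1997) On approximating the longest path in a graph. Algorithmica 18(1):82–98

Knop D, Melissinos N, Vasilakis M (2025) Parameterized critical node cut revisited. arXiv:2506.23363

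Lalou M, Tahraoui M, Kheddouci H (2018) The critical node detection problem in networks: A survey. Comput Sci Rev 28:92–117

Levin A, Segev D (2006) Partial multicuts in trees. Theor Comput Sci 369(1–3):384–395

Lucke F, Mann F (2022) Reducing graph parameters by contractions and deletions. arXiv:2210.10503

Mestre J (2008) Lagrangian relaxation and partial cover. In: Proceedings of STACS 2008. arXiv:0712.3936

Sleator D, Tarjan R (1983) A data structure for dynamic trees. J Comput Syst Sci 26(3):362–391
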